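# Efficient Variable Orderings Simulate Conflict-Directed Backjumping within a Factor $nd$

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and van Beek (2001) proved that, for every run of conflict-directed backjumping (CBJ), some "perfect" variable ordering lets chronological backtracking visit no more nodes. That ordering is read off the finished run, so even its first choice may take exponential time to compute. We construct an ordering that takes polynomial time per node and polynomial memory. With it, chronological backtracking visits at most $nd$ times as many nodes as CBJ, where $n$ is the number of variables and $d$ is the maximum domain size. If one restart is allowed, the factor drops to $1+\varepsilon$. The result assumes a static value ordering and no nogood recording. It covers CBJ with any efficient ordering of its own and any monotone polynomial-time look-ahead. We also prove two conditional lower bounds. Under the Exponential Time Hypothesis, the factor $nd$ cannot be replaced by $o(nd)$ without restarts, when constraints may be given by circuits. Unless NP has polynomial-size circuits, every polynomial-time ordering and look-ahead that see only the instance and the current node are exponentially worse than CBJ on some graph coloring instances.

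## 1. Introduction

A constraint satisfaction problem (CSP) asks for values of finitely many variables that satisfy given constraints. Backtracking algorithms for CSPs have been strengthened in two ways. *Look-ahead* techniques select the next variable and detect failure early. *Look-back* techniques, such as conflict-directed backjumping (CBJ) (Prosser, 1993), analyze a failure to decide how far to retreat. Bessière and Régin (1996) conjectured that arc consistency together with a good variable ordering leaves nothing for CBJ to gain.

Chen and van Beek (2001, Theorem 4) showed that, in principle, a variable ordering alone can replace CBJ. For each CSP and each ordering for CBJ, some ordering makes chronological backtracking (BT) visit no more nodes than CBJ. As they point out, this ordering is not available in advance. On an insoluble instance, its first variable is the source of the very last backjump of CBJ. Their theorem thus leaves open whether an ordering that can be computed during the search has a comparable guarantee.

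In this paper, we show that such an ordering exists and determine its cost. Values are tried in a static order throughout, and no nogoods are recorded. Suppose that CBJ uses a monotone look-ahead, runs in polynomial space and polynomial time per node, and visits $N$ nodes. We give an ordering, also running in polynomial space and polynomial time per node, under which BT with the same look-ahead visits at most $ndN$ nodes (Theorem 6). This holds for finding one solution and for finding all solutions. With a single restart, the bound is $(1+\varepsilon)N$.

We then show that two features of this result are forced. First, without restarts, a factor $o(nd)$ would refute the Exponential Time Hypothesis, and a factor $O(n^{1-\gamma}d)$ with $\gamma>0$ would imply P = NP (Theorem 9). These bounds use constraints of unbounded arity given by circuits. Second, the ordering must remember something about earlier branches. If NP $\not\subseteq$ P/poly, then every memoryless ordering, with any polynomial-time look-ahead, visits at least $2^{n^{1-\gamma}}$ nodes on infinitely many 3-coloring instances that CBJ refutes in at most $2^{n^\gamma}$ nodes (Theorem 11).

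## 2. Background

This section fixes the model of look-ahead and the algorithms that we compare.

### 2.1 Constraint Satisfaction Problems and Look-Ahead

A CSP has $n$ variables, each with a nonempty, explicitly listed domain of at most $d$ values, where $d\ge2$. Each constraint is a relation on some of the variables, given by a table or a Boolean circuit. "Polynomial" always means polynomial in the size of the instance. A partial assignment is a set of pairs $x\leftarrow a$. It is *inconsistent* if it assigns all the variables of some constraint and violates that constraint.

**Definition 1 (look-ahead test)** *A look-ahead test is a polynomial-time predicate that, given the CSP, declares certain partial assignments to fail. Every inconsistent assignment must fail, and no failing assignment may extend to a solution. The test is monotone if all extensions of a failing assignment fail. An explanation of a failing assignment is a subset of it that also fails.*

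Under the *plain* test only inconsistent assignments fail, and we take as explanation the restriction to a violated constraint. Forward checking, generalized arc consistency, and strong $k$-consistency for fixed $k$ also give monotone tests. For the last of these, see Lemmas 6 and 7 of Chen and van Beek (2001).

### 2.2 Backtracking Algorithms and Variable Orderings

A *node* is a sequence of assignments, which we also treat as a set. A *choice point* is a node that neither fails nor assigns all variables. At a choice point, BT obtains an unassigned variable from its ordering and visits one child for each value, following the static value ordering. We count all visited nodes, and a value removed by propagation counts as a failing child.

**Definition 2 (efficient and memoryless orderings)** *An ordering is efficient if it is a deterministic program that receives the CSP and the current node at each choice point, answers in polynomial time, and keeps polynomially many bits between calls. It is memoryless if, in addition, it keeps nothing between calls.*

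At a node $v$ with assignment $t_v$, CBJ returns a *conflict set* $c(v)\subseteq t_v$ as follows.

1. If $t_v$ fails, it returns an explanation.
2. If $t_v$ is a solution, it halts when one solution is wanted, and otherwise returns $t_v$.
3. At a choice point it selects a variable $x(v)$ and visits the children in turn. If a child's conflict set does not mention $x(v)$, that set is returned at once, and we say that $v$ is *jumped over*. If all the children's sets mention $x(v)$, it returns their union with the assignments to $x(v)$ deleted.

An implementation of CBJ is *efficient* if it is deterministic and uses polynomial space and polynomial time per node. Its variables and explanations may depend on the history of its search.

## 3. Efficient Orderings and Backjumping

In this section we build an efficient ordering under which BT keeps pace with CBJ.

Previously, Kondrak and van Beek (1997) showed that CBJ never loses to BT when both use the same ordering, and Chen and van Beek (2001) reversed the comparison by letting the ordering depend on the completed CBJ run. Dershowitz and Nadel (2011) give related proof-theoretic simulations for SAT. Several practical orderings use past conflicts to obtain some of the effect of backjumping. These include constraint weighting (Boussemart, Hemery, Lecoutre, & Saïs, 2004), last-conflict reasoning (Lecoutre, Saïs, Tabary, & Vidal, 2009), and conflict ordering search (Gay, Hartert, Lecoutre, & Schaus, 2015). We know of no polynomial bound on their backtrack trees in terms of the CBJ tree.

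Our ordering simulates CBJ in the background. While it waits for the simulation, it must still make irrevocable choices, and these can multiply the remaining work by about $nd$. With unlimited memory, one could wait once and store the whole CBJ tree. With polynomial memory, parts of the tree must be recomputed, and the difficulty is to keep the losses from nested waits from compounding. We do this with one simulation for each power of two. Running several copies of a computation at geometric scales is also the idea behind the geometric amortization of Capelli and Strozecki (2021). Their method reorders the output of an enumeration, whereas here BT dictates the order of the requests.

Section 3.1 restates the perfect ordering, Section 3.2 shows how to follow it in polynomial space, and Section 3.3 compares BT with CBJ. We fix a monotone test, an efficient implementation of CBJ that uses it, and a constant $0<\varepsilon\le1$.

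### 3.1 Records and Guides

Let $T$ be the tree visited by CBJ. We identify its nodes with $1,\dots,N$ in order of visit. The *weight* $w(v)$ is the number of nodes in the subtree of $v$, so this subtree is the interval from $v$ to $e(v)=v+w(v)-1$. If CBJ halts at a solution, the nodes on the path to that solution are *live*. All other nodes are *ordinary* and have conflict sets.

**Definition 3 (record)** *The record of a leaf of $T$ is empty. The record of a node that is jumped over is the record of its last visited child. The record of any other node $v$ consists of $x(v)$ and the value, number, and weight of each visited child. The nodes listed in the record of $v$ are its successors.*

Define $r(v)=1+\sum_z r(z)$, where $z$ ranges over the successors of $v$, and let $N^*=r(1)$. The successors of $v$ are siblings in $T$ and proper descendants of $v$. Hence $r(v)\le w(v)$, and in particular $N^*\le N$.

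The next lemma is Chen and van Beek's conflict-set argument, stated for an arbitrary monotone test.

**Lemma 1** *Let $v$ be ordinary, and suppose that some choice point contains $c(v)$. Then the record of $v$ names a variable $x$ and an ordinary successor $z_a$ for every value $a$ of $x$, and $c(z_a)\subseteq c(v)\cup\{x\leftarrow a\}$.*

**Proof** Moving from a node that is jumped over to its last visited child changes neither the record nor the conflict set. So we may assume that $v$ is not jumped over. If $v$ were a leaf, $c(v)$ would fail or assign all variables, and so would every node containing it. Thus $v$ is a choice point, all its children were visited, and the inclusion follows from rule 3. ∎

Suppose that BT is at a choice point $\alpha$ with a *guide* $v$, an ordinary node such that $c(v)\subseteq\alpha$. A *guided choice* reads the record of $v$, which names a variable $x$. If $\alpha$ already contains $x\leftarrow a$, the guide is replaced by $z_a$ and the process repeats. Otherwise $x$ is chosen, and each child $\alpha\cup\{x\leftarrow a\}$ receives the guide $z_a$.

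By Lemma 1, every node contains the conflict set of its guide. Different children receive different iterated successors of $v$, so guided choices create at most $r(v)-1$ nodes below $\alpha$. On an insoluble instance, guided choices from the root are the perfect ordering, and they visit at most $N^*$ nodes.

**Example 1** *Let $x_1,\dots,x_n$ be Boolean, and let the only constraint forbid both values of $x_n$. With the plain test and the static ordering, $N=n+2$. The record of the root names $x_n$, and $N^*=3$. If BT learns this record only after choosing $x_1,\dots,x_{n-1}$, it has $n$ subtrees left to search. Guided choices from guide 1 close each of them with two further nodes.*

### 3.2 Following Guides in Polynomial Space

We use the parameters
$$K=1+(n-1)(d-1),\qquad J=n\lceil\log_2 d\rceil+1,\qquad \delta=\frac{\varepsilon}{2K},$$
$$B=2+\lceil 8KJ/\delta\rceil,\qquad p=\lceil 6dJ/\delta\rceil .$$
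A node $v$ has *class* $j$ if $2^j\le w(v)<2^{j+1}$. Since $N<2d^n$, every class is less than $J$.

A *copy* is a complete configuration of the CBJ program. One *step* of a copy visits the next node, selects its variable if it is a choice point, and performs all the returns that follow. A copy is at *time* $\theta$ if it has visited the nodes $1,\dots,\theta$. By storing the children of the nodes on its current path, a copy can emit the number, weight, and record of each node $v$ during step $e(v)$. Copies have polynomial size, and steps take polynomial time.

A *class-$j$ scout* is a copy that retains the class-$j$ records emitted in its last $B2^j$ steps. Class-$j$ nodes at the same depth have disjoint subtrees, so their records are emitted at least $2^j$ steps apart. A scout therefore holds at most $(n+1)B$ records.

For $v$ in the subtree of $u$, put
$$h_j(u,v)=\min\{e(u),\ v-1+B2^j\}.$$
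A *kit* for $u$ consists of a copy at time $u-1$, called the *trailer*, and, for each $j<J$, a class-$j$ scout that has been run from time $u-1$ to time $h_j(u,u)$. Building a kit from a copy at time $u-1$ takes at most $Jw(u)$ steps.

**Definition 4 (pass)** *A $u$-pass makes the choices in the BT subtree of a node with guide $u$. It starts with its own duplicate of a kit for $u$ and makes guided choices, requesting each record from the scout of the corresponding class. Suppose that the record of a class-$j$ node $v$ is absent when requested at the choice point $\beta$. This is a miss at $v$, and the pass begins the following job:*

1. *advance the class-$j$ scout to time $h_j(u,v)$;*
2. *advance the trailer to time $v-1$;*
3. *build a kit for $v$ from duplicates of the trailer.*

*At $\beta$ and each subsequent choice point below $\beta$, the pass performs $p$ steps of the job, stopping sooner if the job ends. If the job has not ended, the pass makes a blind choice, namely the first unassigned variable. There are two outcomes.*

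- *BT leaves the subtree of $\beta$ first. The job is then dropped, and the scout and trailer stay where they are.*
- *The job ends at a choice point $\beta'$. The miss is then completed. The pending nodes are $\beta'$ and the unvisited children of the proper ancestors of $\beta'$ within the subtree of $\beta$. Each pending node is searched by a new $v$-pass.*

*In both cases the $u$-pass resumes its guided choices once BT has left the subtree of $\beta$.*

The class of a requested node is known, because its weight appears in the preceding record. The subtrees of the pending nodes are exactly what remains of the subtree of $\beta$. There are at most $K$ pending nodes, since $\beta'$ has depth at most $n-1$. Each contains $\beta$, and hence $c(v)$, so $v$ is a valid guide for it.

**Lemma 2** *In a $u$-pass, the missed nodes are proper descendants of $u$ with pairwise disjoint subtrees in $T$. The completed misses have total weight at most $2Jw(u)/(B-2)$. Misses of nested passes are not counted here.*

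**Proof** BT and CBJ try values in the same order. The pass therefore requests iterated successors of $u$ in depth-first order, which is increasing numerical order. After a miss at $v$ it requests no descendant of $v$. This proves disjointness. It also shows that the scouts and the trailer only need to move forward.

Suppose that a class-$j$ node $v$ is requested while its scout is at time $\theta$. Then $\theta\le v-1+B2^j$, so the scout has discarded nothing emitted at step $v$ or later. As $e(v)\ge v$, a miss can occur only if $e(v)>\theta$.

Let $v'$ be the preceding completed miss of class $j$, or $u$ if there is none. We have $\theta\ge h_j(u,v')$ and $e(v)\le e(u)$, so a miss implies $e(v)\ge v'+B2^j$. Since $e(v)<v+2^{j+1}$,
$$v-v'>(B-2)2^j>(B-2)\,w(v)/2.$$
In particular $v\ne u$. Over the completed misses of one class, the differences $v-v'$ sum to less than $w(u)$. Adding over the $J$ classes gives the bound. ∎

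**Lemma 3** *For ordinary $u$, a $u$-pass visits at most $r(u)-1+\delta w(u)$ nodes below its starting node. It uses polynomial memory and polynomial time per choice point.*

**Proof** We prove the bound by induction on $w(u)$, charging each node to the choice made at its parent.

The guided choices of the pass create at most $r(u)-1$ nodes.

Over all its jobs, the scouts take at most $Jw(u)$ steps and the trailer takes at most $w(u)$. By the disjointness in Lemma 2, building kits takes at most $Jw(u)$ steps. Every blind choice follows $p$ steps of a job. Blind choices therefore create at most $3Jw(u)d/p\le\delta w(u)/2$ nodes.

A completed miss at $v$ starts at most $K$ nested passes. By induction, each creates at most $r(v)-1+\delta w(v)\le2w(v)$ nodes. By Lemma 2, all the nested passes together create at most
$$2K\cdot\frac{2Jw(u)}{B-2}\le\frac{\delta w(u)}2$$
nodes. The three contributions add up to the stated bound.

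Each nested pass has a strictly deeper guide in $T$, so at most $n+1$ passes are active at once. Each stores its working kit, at most one kit for nested passes, and the records used on the current BT path. It also stores the nodes at which it and its current miss began, which lets it detect when BT has left their subtrees. This is polynomial memory. A single call performs at most $(n+1)p$ steps and polynomial bookkeeping. ∎

### 3.3 Relationship Between BT and CBJ

The complete ordering starts with an *opening job*. This runs one copy to the end, to learn $N$ and the records of any live nodes, and then builds a kit for the root. The job takes at most $(J+1)N$ steps and is performed at the rate of $p$ steps per choice point. When it ends, each pending node of the whole BT tree is searched by a 1-pass.

We first treat the runs that have no live nodes.

**Lemma 4** *Suppose that the CSP is insoluble or that all solutions are wanted. Whatever variables are chosen during the opening job, BT visits at most $KN^*+\varepsilon N$ nodes.*

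**Proof** The choices made during the opening job create at most $d(J+1)N/p\le\delta N$ nodes. If BT has not finished when the job ends, there are at most $K$ pending nodes. Each contains $c(1)=\emptyset$. By Lemma 3, the total is at most
$$1+\delta N+K(N^*-1+\delta N)\le KN^*+2K\delta N=KN^*+\varepsilon N.$$
∎

When only one solution is wanted, BT must also stay out of the regions that CBJ never reached. For this purpose the choices during the opening job imitate CBJ.

An extra copy, the *shadow*, waits at the first choice point of $T$ that BT has not yet visited. When BT arrives at that node, we choose the variable that CBJ chose there and advance the shadow to its next choice point, if there is one. This takes at most $nd+1$ steps. At all other nodes we choose blindly. By induction, BT meets the nodes of $T$ in their original order, because it only adds subtrees that CBJ skipped.

After the opening job, the records of the at most $n+1$ live nodes are stored permanently. Requests for them never cause a miss.

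**Lemma 5** *If CBJ halts at a solution, then BT with this ordering finds a solution after visiting at most $KN^*+\varepsilon N$ nodes.*

**Proof** Call a BT node *early* if it equals $t_y$ for a live $y$, or has a prefix $t_z$ where $z$ is an ordinary child of a live node. As long as BT chooses $x(y)$ at every live choice point $t_y$, it visits only early nodes, since it halts no later than at the solution found by CBJ. The shadow ensures this during the opening job.

Afterwards, consider an early choice point $\alpha$ with a live guide $v$ such that $t_v$ is a prefix of $\alpha$. Every 1-pass begins in this situation. The guided choice descends through the live nodes whose assignments are prefixes of $\alpha$. If $\alpha=t_y$ for a live $y$, it stops at $y$, chooses $x(y)$, and gives each early child $t_z$ the guide $z$. Otherwise it reaches an ordinary node $z$ with $c(z)\subseteq t_z\subseteq\alpha$, and Lemma 1 applies from there on.

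Thus every guided choice that BT needs is defined, and misses occur only at ordinary guides. No miss occurs at a node $t_y$ with $y$ live. As the ancestors of such a node have the same form, no blind choice is made there either. The proofs of Lemmas 2 and 3 now apply unchanged to $u=1$, and so does the count in Lemma 4. ∎

A *restart* returns BT to the root while the ordering keeps its memory. We count the root only once.

**Theorem 6** *Given a monotone look-ahead test, an efficient implementation of CBJ that uses it, and $0<\varepsilon\le1$, there is an efficient ordering with the following property. On every CSP, whether one solution or all solutions are wanted, BT with the same test and static value ordering visits at most*
$$\bigl(1+(n-1)(d-1)\bigr)N^*+\varepsilon N\ \le\ ndN$$
*nodes, where $N$ is the number visited by CBJ. If one restart is allowed, the bound is $N^*+\varepsilon N\le(1+\varepsilon)N$.*

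**Proof** The opening job and the shadow use polynomial memory and polynomial time per call, so the ordering is efficient by Lemma 3. Lemmas 4 and 5 give the first bound, and $K+1\le nd$. For the second bound, restart when the opening job ends and run a single 1-pass from the root. The total is at most $1+\delta N+(N^*-1+\delta N)\le N^*+\varepsilon N$. ∎

## 4. Optimality of the Factor

In this section we show that, without restarts, the factor in Theorem 6 is optimal in order of magnitude under a standard hypothesis.

Liberatore (2000, 2006) proved that choosing an optimal branching variable is hard, using disjoint unions of formulas among other constructions. Gläser and Pfetsch (2022) proved that the size of a smallest branch-and-bound tree is hard to approximate. Our benchmark is instead the tree that CBJ actually produces, and the ordering may learn as it goes. We therefore force it to commit to almost $nd$ expensive subtrees on its first branch, before it has had time to learn anything.

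Let $\varphi$ be a 3-CNF formula on $\ell$ variables. Choose $k\ge1$, put $R=3k$ and $b=\lceil\ell/k\rceil$, and let $m\ge2^b$ be a multiple of $4R$.

**Definition 5 (gadget)** *The gadget of $\varphi$ has $R$ rows of $m$ variables, with positions indexed by $\mathbb Z_m$. Every domain is $\{0,\dots,d-1\}$, and 0 is tried first. A full assignment to the gadget is regular if each row has exactly one nonzero variable.*

*The rows are grouped into $k$ triples. In a regular assignment, each triple yields $b$ bits, the low-order bits of the sum modulo $m$ of its three nonzero positions. The first $\ell$ of these $kb$ bits form a truth assignment. The constraints are:*

1. *for each pair of variables in a row, that they are not both nonzero;*
2. *for each row, that it is not all zero;*
3. *one constraint on the whole gadget, that the assignment is regular and its truth assignment satisfies $\varphi$.*

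There are $M=(m(d-1))^R$ regular assignments, and the gadget is soluble exactly when $\varphi$ is satisfiable. Let $Q(\varphi_1,\varphi_2)$ be the disjoint union of two gadgets with the same parameters. It has $n=2Rm$ variables, listed gadget by gadget and row by row. Both algorithms use the plain test in this section.

**Lemma 7** *If exactly one of $\varphi_1,\varphi_2$ is satisfiable, then CBJ with the static ordering visits at most $3MRmd$ nodes on $Q(\varphi_1,\varphi_2)$.*

**Proof** Conflict sets that arise in the search of the insoluble gadget mention only its variables. That search therefore returns the empty set and ends the run, so each gadget is searched at most once. Within a gadget, each choice point is a proper prefix of a regular assignment. There are at most $MRm$ such prefixes, each with $d$ children. The total is at most $1+2MRmd$. ∎

The first branch of BT assigns only zeros, and it cannot fail before a whole row is assigned. Follow it until $m/2$ variables of one gadget have been chosen, and call that gadget the *leading* one.

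**Lemma 8** *If the leading gadget is soluble and the other is not, then BT visits at least $Mm^2d(d-1)/(32R)$ nodes, whatever its ordering.*

**Proof** Let $y$ be one of the first $m/2$ variables chosen from the leading gadget, let $a\ne0$, and let $\alpha$ be the node that leaves the first branch by assigning $y\leftarrow a$. There are $m(d-1)/2$ such nodes, and their subtrees are disjoint. BT searches all of them because $Q$ is insoluble. Put $s=m/(4R)$. It suffices to find $Msd/4$ nodes below each $\alpha$.

The node $\alpha$ has fewer than $m/2$ zeros in each gadget. We claim that some solution $\sigma$ of the leading gadget agrees with $\alpha$. Fix a satisfying truth assignment, and for each triple fix a sum that encodes its bits. In each triple, first fix the nonzero position of one row, using $y$ if it belongs to the triple and any unassigned variable otherwise. For the other two rows there are $m$ pairs of positions with the required sum. Each zero of $\alpha$ excludes at most one pair, so a pair remains. This proves the claim.

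Let $\Omega$ be the set of regular assignments to the other gadget that agree with $\alpha$. Each zero excludes a fraction $1/m$ of the regular assignments, so $|\Omega|\ge M/2$. For $\rho\in\Omega$, follow $\sigma\cup\rho$ down the BT tree from $\alpha$. The only constraint it violates is constraint 3 of the insoluble gadget. The path therefore continues until all variables of that gadget are assigned.

Say that $\rho$ is *late* in a row if its nonzero variable is among the last $s$ variables of that row assigned on the path. Fix the other rows and the nonzero value, and vary only the nonzero position. More than $m/2$ positions are available. Two of the resulting assignments follow the same path until one of their two nonzero variables in this row is chosen. Hence their nonzero variables occur at different ranks in the order in which the row is assigned. At most $s$ positions are therefore late, a fraction at most $2s/m=1/(2R)$.

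It follows that at least $|\Omega|/2\ge M/4$ assignments are late in no row. For each such $\rho$, its path has at least $s$ choice points that contain all $R$ of its nonzero assignments. Any one of these choice points determines $\rho$, so they are distinct for distinct $\rho$. Each has $d$ children, which gives $Msd/4$ nodes. ∎

The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) states that, for some $\eta>0$, satisfiability of 3-CNF formulas on $\ell$ variables cannot be decided in time $O(2^{\eta\ell})$. The proof below ends with the self-reduction argument that Selman (1979) used for P-selective sets.

**Theorem 9** *Let $d(n)$ be computable in time polynomial in $n$, with $2\le d(n)\le n$. Consider insoluble CSPs with $n$ variables, domain size $d(n)$, and constraints given by circuits. Suppose that some efficient ordering makes BT, without restarts, visit at most $f(n)\,d(n)\,N$ nodes on all of them. Here $N$ is the number visited by CBJ with the static ordering, and both algorithms use the plain test.*

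*(a) If $f(n)=O(n^{1-\gamma})$ for some $\gamma>0$, then P = NP.*

*(b) If $f(n)=o(n)$, then ETH is false.*

**Proof** The ratio of the bounds in Lemmas 8 and 7 is
$$\frac{m(d-1)}{96R^2}\ge\frac{nd}{384R^3}.$$
Suppose that the parameters satisfy
$$f(n)<\frac{n}{384R^3}. \tag{1}$$
If exactly one of $\varphi_1,\varphi_2$ is satisfiable, the leading gadget must then be the insoluble one. Discarding the formula of the leading gadget thus keeps a satisfiable formula whenever there is one. Finding the leading gadget takes fewer than $m$ calls to the ordering. The time is $(n+|\varphi_1|+|\varphi_2|)^{c}$, for a constant $c$ independent of $k$.

To decide a formula $\varphi$ on variables $u_1,\dots,u_\ell$, apply this rule to $\varphi\wedge u_1$ and $\varphi\wedge\neg u_1$. Continue with the retained formula and $u_2$, and so on. After $\ell$ rounds we have a truth assignment, and it satisfies $\varphi$ if any assignment does.

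For (a), take $k=\ell$ and $m=4R\ell^a$, with a fixed integer $a>3/\gamma$. Then (1) holds for large $\ell$, and the procedure takes polynomial time.

For (b), fix any $k$ and take $m=4R2^b$. Now $R$ is constant, so (1) again holds for large $\ell$. The procedure takes time $2^{c\ell/k}\ell^{O(1)}$. Since $k$ is arbitrary, ETH is false. ∎

Under ETH, one restart therefore lowers the best achievable factor from order $nd$ to at most $1+\varepsilon$. In contrast, restarts do not help backtracking on unsatisfiable formulas when the variables are chosen nondeterministically (Li, Fleming, Vinyals, Pitassi, & Ganesh, 2020).

## 5. Memoryless Orderings and Backjumping

In this section we show that, if NP $\not\subseteq$ P/poly, the memory used in Theorem 6 cannot be traded for stronger look-ahead.

Chen and van Beek (2001, Example 5) showed that CBJ can be exponentially better than maintaining strong $k$-consistency under one particular static ordering. They also observed large experimental gains from CBJ under *dom+deg* and *dom/deg*, both of which are memoryless. Gaevoy (2021) proved unconditional lower bounds on satisfiable formulas for heuristics with very little working space. Our bound is conditional, but it covers all memoryless orderings and all look-ahead tests, monotone or not.

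For graphs $G_1,\dots,G_q$, each with vertices $1,\dots,\ell$, let $U(G_1,\dots,G_q)$ be the binary CSP for coloring their disjoint union with the colors $\mathbb Z_3$. Its $n=q\ell$ variables are listed graph by graph. Suppose that it is insoluble. As in Lemma 7, CBJ with the plain test and the static ordering searches each graph at most once. It therefore visits at most $q3^{\ell+1}$ nodes.

The next proof adapts the covering arguments of Ko (1983) and of Krajíček, Pudlák, and Takeuti (1991). Random shifts of the colors connect these arguments to the size of the backtrack tree.

**Lemma 10** *Fix a memoryless ordering and a look-ahead test. Let $\ell\ge3$ and $q\ge4\ell^2$. If BT visits fewer than $2^q$ non-failing nodes on every insoluble $U(G_1,\dots,G_q)$, then 3-colorability of $\ell$-vertex graphs has a circuit of size $q^{O(1)}$. The exponent depends only on the ordering and the test.*

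**Proof** Fix a coloring $\chi_G$ of every colorable graph $G$. A *probe* consists of an index $i$ and, for every $j\ne i$, a colorable graph $G_j$ and a shift $s_j\in\mathbb Z_3$.

On input $G$, the probe sets $G_i=G$ and walks down the BT tree of $U(G_1,\dots,G_q)$. When the ordering chooses a vertex $y$ of $G_j$ with $j\ne i$, the probe assigns it $\chi_{G_j}(y)+s_j$. It accepts on reaching a non-failing node that assigns a vertex of every $G_j$ with $j\ne i$. It rejects if, before this, a node fails or a vertex of $G_i$ is chosen. Because the ordering is memoryless, the walk can be computed without searching any other branch. With its colorings built in, a probe is thus a circuit of size $q^{O(1)}$.

Call a probe *sound* if it accepts only colorable graphs. Fix $i$ and the graphs $G_j$, and choose the shifts uniformly at random. If $G$ is not colorable, distinct accepting shift vectors lead to distinct non-failing nodes, and BT visits all of them. So $G$ is accepted with probability less than $2^q/3^{q-1}$. There are fewer than $2^{\ell^2}\le2^{q/4}$ graphs. Since $q\ge36$, the probe is unsound with probability at most
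$$3\cdot2^{q/4}(2/3)^q\le3(0.8)^q\le\frac1{2q}.$$

Now let $Y$ be any nonempty set of colorable graphs. Choose $G_1,\dots,G_q\in Y$, all $q$ shifts, and the index $i$ independently and uniformly. The walk that follows all $q$ shifted colorings never fails, because it follows a solution. With probability $1/q$, the last graph it enters is $G_i$. In that case the probe formed from the other graphs and shifts accepts $G_i$.

Hence, with probability at least $1/(2q)$, this probe is sound and accepts $G_i$. As $G_i$ is independent of the probe, some sound probe accepts at least $|Y|/(2q)$ members of $Y$.

Start with the set of all colorable graphs and repeatedly remove those accepted by such a probe. After $2q\ell^2$ rounds, at most $2^{\ell^2}\exp(-\ell^2)<1$ graphs remain. The disjunction of the chosen probes is the required circuit. ∎

**Theorem 11** *Assume NP $\not\subseteq$ P/poly. For every memoryless ordering, every look-ahead test, and every $\gamma>0$, there are infinitely many insoluble 3-coloring instances on which BT visits at least $2^{n^{1-\gamma}}$ non-failing nodes, while CBJ with the plain test and the static ordering visits at most $2^{n^\gamma}$ nodes.*

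**Proof** Take $q=\ell^a$ for an integer $a\ge3$ with $(a+1)\gamma>1$, so that $n=\ell^{a+1}$. Since 3-colorability is NP-complete, the hypothesis of Lemma 10 must fail for infinitely many $\ell$. On the resulting instances BT visits at least $2^q\ge2^{n^{1-\gamma}}$ non-failing nodes. CBJ visits at most $q3^{\ell+1}$ nodes, which is at most $2^{n^\gamma}$ for large $\ell$. ∎

On the same instances, the ordering of Theorem 6 needs at most $3n2^{n^\gamma}$ nodes with the plain test alone. Some complexity assumption is necessary for both lower bounds. If P = PSPACE, all records are computable in polynomial time, and the perfect ordering itself is memoryless.

## 6. Conclusion

We have established three results. First, the perfect ordering of Chen and van Beek has an efficient counterpart for every monotone look-ahead. It loses a factor of at most $nd$, or $1+\varepsilon$ with one restart. Second, under ETH and without restarts, no efficient ordering achieves a factor $o(nd)$ on CSPs with constraints given by circuits. Third, if NP $\not\subseteq$ P/poly, memoryless orderings can be exponentially worse than CBJ, whatever polynomial-time look-ahead accompanies them.

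Our ordering simulates CBJ internally. It shows what variable ordering can guarantee, and it is not proposed as a faster solver. We leave open whether the factor $nd$ is still necessary for binary CSPs or with dynamic value ordering, and whether a simple conflict-driven heuristic has any polynomial guarantee.
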